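\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}{Step}
\theoremstyle{definition}
\newtheorem{claimproof}{Proof of Step}
\newtheorem{rem}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Strong Consistency of Lasso Weighted $k$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chakraborty and Das that Lasso Weighted $k$-means ($LW$-$k$-means) is strongly consistent under a finite second moment. It uses only the scalar strong law of large numbers, elementary properties of $L^2$, and Fatou's lemma. By rounding the data to finitely many values, we show that the ratio of the sample and population clustering risks tends to one, uniformly over all nonzero weight vectors and all centroids. One subsequence argument then gives the convergence of the weights and the centroids together. No preliminary bound on the centroids, induction on $k$, bracketing or equicontinuity is needed. The proof also removes the restriction on the penalty parameter, and it requires a unique population optimum only for the given number of clusters.
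\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{lustering} by $k$-means treats all features alike, which is a drawback when many of them carry no information about the groups. Feature-weighted methods such as that of Huang \textit{et al.} \cite{huang} therefore learn a weight for each feature along with the centroids. The $LW$-$k$-means method of Chakraborty and Das \cite{cd} adds an $l_1$ penalty, so that a weight can be exactly zero. Their main result \cite[Theorem V.4]{cd} states that the optimal weights, centroids and objective value of a sample converge almost surely to those of the population.

The difficulty is a lack of compactness. The data, the weights and the centroids are all unbounded, and a centroid can travel far at little cost along a feature of small weight. This paper proves the theorem without first confining the centroids to a bounded set.

\subsection{Relation to Prior Works}
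The proof in \cite{cd} follows Pollard's proof for ordinary $k$-means \cite{pollard81}. It uses a closed formula for the weights to bound their sum from above and one of them from below. It then places one centroid in a ball, and all centroids in a larger ball by induction on $k$. On the resulting compact set it proves a uniform strong law of large numbers (SLLN) by bracketing, and the continuity of the objective by two equicontinuity lemmas. Pollard's theorem is also invoked for the convergence of a data-dependent tuning parameter. Our comparisons and theorem numbers refer to the arXiv version. We have not examined the proof in the journal version \cite{cdj}, which is described in \cite{kim} as an extension of Pollard's work as well.

Later consistency proofs for other feature-weighted objectives, by Chakraborty \textit{et al.} \cite{ewp} and by Kim and Lim \cite{kim}, assume compact support. For a fixed metric there are several alternatives to \cite{pollard81}. Cuesta and Matr\'an \cite{cuesta} use the Skorokhod representation, and Thorpe \textit{et al.} \cite{thorpe} use $\Gamma$-convergence. Pollard \cite{pollard82}, Liu and Pag\`es \cite{liu} and Jaffe \cite{jaffe} derive consistency from the Wasserstein convergence of the empirical measure. Table \ref{tab} compares the closest of these works.

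\begin{table*}
\centering
\caption{Some Proofs of Strong Consistency for Center-based Clustering}
\label{tab}
\begin{tabular}{lccl}
\hline
Reference & Learned Weights & Unbounded Data & Main Tools\\
\hline
Pollard \cite{pollard81} & no & yes & induction on $k$, bracketing\\
Pollard \cite{pollard82}, Liu and Pag\`es \cite{liu}, Jaffe \cite{jaffe} & no & yes & Wasserstein convergence of empirical measures\\
Chakraborty \textit{et al.} \cite{ewp} & yes & no & bracketing, assumed separation of the optimum\\
Kim and Lim \cite{kim} & yes & no & Rademacher complexity, continuity of the risk\\
Chakraborty and Das \cite{cd} & yes & yes & \cite{pollard81}, induction on $k$, bracketing, equicontinuity\\
This paper & yes & yes & scalar SLLN, triangle inequality, Fatou's lemma\\
\hline
\end{tabular}
\end{table*}

We borrow three ideas. The first is to take the square root of the risk and use the triangle inequality in $L^2$, as is standard in quantization theory; see \cite{pollard82}, \cite[Lemma 3.4]{graf} and \cite[(1.20)]{liu}. Our rounding argument is an elementary form of that method. The second is to let the deviation scale with the risk, so that unbounded centroids can be admitted. Bachem \textit{et al.} \cite{bachem} do this for ordinary $k$-means, with rates, under a fourth moment. The third is to allow limits at infinity and use semicontinuity. This goes back to Wald \cite{wald}, and together with Fatou's lemma it underlies the usual existence proof for optimal quantizers \cite[Ch.~5]{pages}. Pollard \cite{pollard81} already noted that a freely wandering center is incompatible with uniqueness.

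\subsection{Summary of Our Contributions}
Two observations make these ideas sufficient for $LW$-$k$-means.

First, the weighted risk dominates the optimal risk of each single feature, multiplied by the coefficient of that feature. This yields a purely relative SLLN on the whole parameter space (Theorem \ref{slln}). That one estimate controls the tuning parameter, the size of the weights and the objective value.

Second, a centroid coordinate that escapes to infinity can be reset to \emph{any} real number without raising the limiting risk. We reset it to a number that does not occur in the population optimum, and uniqueness then rules out the escape. This replaces the lower bound on a weight, both localization steps and the comparison with $k-1$ clusters.

The result, Theorem \ref{main}, contains \cite[Theorem V.4]{cd}. Its proof uses no result from the works cited above.

\subsection{A Motivating Example}
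\label{example}
Take two features with weights $w_1>0$ and $w_2=0$. The centroids $(0,s)$ and $(1,s)$ then have the same weighted risk for every real $s$. Thus a lower bound on one weight does not keep even one centroid near the origin. Step 1 of the proof in \cite{cd} relies on such a bound for this purpose, and so it needs a further argument. The example also suggests the remedy: if a coordinate can escape at no cost, then every value of that coordinate is equally good, and the optimum is not unique.

\section{Background}
\subsection{Some Preliminary Concepts}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms on $\R^p$, $e_l$ for the $l$-th unit vector, and $\mathbf{1}$ for the vector of ones. For a real function $f$ and a probability measure $Q$, put $\|f\|_Q=(\int f^2\,dQ)^{1/2}$. Convergence of finite sets refers to the Hausdorff metric $H(A,B)$, the least $r$ such that each point of either set is within distance $r$ of the other set.

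\subsection{The Setup and Notations}
The integers $p,k\geq1$ are fixed, and $\R^p_k$ is the family of nonempty subsets of $\R^p$ with at most $k$ points. The observations $X_1,X_2,\dots$ are i.i.d.\ with law $P$, and $P_n$ is the empirical measure of the first $n$. The optimal $k$-means risk of feature $l$ on its own is
\[
v_l(Q)=\inf_{A\in\R^p_k}\int\min_{a\in A}(x_l-a_l)^2\,Q(dx).
\]
We set $v=\min_l v_l(P)$.

\section{The $LW$-$k$-means Objective}
Fix an even integer $\beta\geq2$ and $\lambda\geq0$, and let
\[
g(t)=t^\beta+\frac{\lambda}{p^2}|t|.
\]
For weights $\W=(w_1,\dots,w_p)'\in\R^p$ and centroids $A\in\R^p_k$, the weighted risk and the objective of \cite{cd} are
\begin{align*}
R(\W,A,Q)&=\int\min_{a\in A}\sum_{l=1}^p g(w_l)(x_l-a_l)^2\,Q(dx),\\
\Phi(\W,A,Q)&=R(\W,A,Q)-\alpha(Q)\,\mathbf{1}'\W .
\end{align*}
Here $\alpha(Q)\in[0,\infty)$ is a tuning functional. The one constructed in the proof of \cite[Theorem V.1]{cd} is
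\begin{equation}
\label{alpha}
\alpha^*(Q)=\Big(\sum_{l=1}^p\big[\beta v_l(Q)\big]^{-\frac{1}{\beta-1}}\Big)^{-(\beta-1)},
\end{equation}
read as $0$ if some $v_l(Q)$ is zero. Let $m_k(Q)$ be the infimum of $\Phi(\cdot,\cdot,Q)$ over $\R^p\times\R^p_k$, and let $(\W_n,A_n)$ be any minimizer of $\Phi(\cdot,\cdot,P_n)$.

We need two immediate facts. Since $g(0)=0$,
\begin{equation}
\label{single}
\inf_{A\in\R^p_k}R(te_l,A,Q)=g(t)\,v_l(Q).
\end{equation}
Keeping only the term with the largest $g(w_l)$ in the definition of $R$ gives
\begin{equation}
\label{lower}
R(\W,A,P)\geq v\max_l g(w_l)\geq v\|\W\|_\infty^\beta .
\end{equation}

\section{Strong Consistency of $LW$-$k$-means}
We first deduce the main theorem from a uniform SLLN. That law is proved in Section \ref{sec slln}, independently of Section \ref{sec main}.

\subsection{The Strong Consistency Theorem}
\label{sec main}
\begin{thm}
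\label{main}
Let $\int\|x\|^2P(dx)<\infty$ and $\lambda\geq0$. Let $\alpha$ be either $\alpha^*$ or any nonnegative functional with $\alpha(P_n)\to\alpha(P)$ almost surely. Assume that $\Phi(\cdot,\cdot,P)$ has exactly one minimizer $(\bar\W,\bar A)$ in $\R^p\times\R^p_k$. Then, almost surely,
\[
\W_n\to\bar\W,\quad A_n\to\bar A,\quad \Phi(\W_n,A_n,P_n)\to m_k(P).
\]
\end{thm}

\begin{proof}
There are three steps.

\begin{claim}
\label{one}
Almost surely, $\alpha(P_n)\to\alpha(P)$, and there are $\epsilon_n\to0$ such that, for all large $n$ and all $(\W,A)\in\R^p\times\R^p_k$,
\begin{equation}
\label{ratio}
|R(\W,A,P_n)-R(\W,A,P)|\leq\epsilon_nR(\W,A,P).
\end{equation}
Moreover $v>0$.
\end{claim}
\begin{claimproof}
We have $\alpha(P)>0$, since otherwise every pair $(0,A)$ would be a minimizer. If $v_l(P)=0$, then \eqref{single} gives $m_k(P)\leq-\alpha(P)t$ for all $t>0$, which is impossible because $m_k(P)$ is attained. Hence $v>0$, and Theorem \ref{slln} gives \eqref{ratio}. Taking $\W=e_l$ there and minimizing over $A$, we get $|v_l(P_n)-v_l(P)|\leq\epsilon_nv_l(P)$ for large $n$. Thus $\alpha^*(P_n)\to\alpha^*(P)$ by \eqref{alpha}.
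\end{claimproof}

Fix a sample sequence for which Step \ref{one} holds. The rest of the proof is deterministic.

\begin{claim}
\label{two}
The sequence $\W_n$ is bounded, and both $\Phi(\W_n,A_n,P)$ and $\Phi(\W_n,A_n,P_n)$ tend to $m_k(P)$.
\end{claim}
\begin{claimproof}
Comparison with zero weights shows that $\Phi(\W_n,A_n,P_n)\leq0$. For large $n$ we have $\epsilon_n\leq1/2$, so \eqref{lower} and \eqref{ratio} give
\begin{align*}
v\|\W_n\|_\infty^\beta\leq R(\W_n,A_n,P)&\leq2R(\W_n,A_n,P_n)\\
&\leq2p\,\alpha(P_n)\|\W_n\|_\infty .
\end{align*}
As $\beta>1$, this bounds $\W_n$, and then also $R(\W_n,A_n,P)$. By Step \ref{one}, replacing $P$ by $P_n$ therefore changes $\Phi$ by $o(1)$, both at $(\W_n,A_n)$ and at $(\bar\W,\bar A)$. Hence
\begin{align*}
m_k(P)&\leq\Phi(\W_n,A_n,P)=\Phi(\W_n,A_n,P_n)+o(1)\\
&\leq\Phi(\bar\W,\bar A,P_n)+o(1)=m_k(P)+o(1).
\end{align*}
\end{claimproof}

\begin{claim}
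\label{three}
Every subsequence of $(\W_n,A_n)$ has a further subsequence that converges to $(\bar\W,\bar A)$.
\end{claim}
\begin{claimproof}
List $A_n$ as $a^{(n)}_1,\dots,a^{(n)}_k$, with repetitions if necessary. Pass to a further subsequence along which $\W_n$ tends to some $\W\in\R^p$ and each coordinate $a^{(n)}_{jl}$ has a limit in $[-\infty,\infty]$. Choose a real number $t$ that is not a coordinate of any point of $\bar A$. Define $B=\{b_1,\dots,b_k\}\in\R^p_k$ by
\[
b_{jl}=\begin{cases}
\lim_n a^{(n)}_{jl}, & \text{if this limit is finite,}\\
t, & \text{otherwise.}
\end{cases}
\]
For all $x$, $j$ and $l$,
\[
g(w_l)(x_l-b_{jl})^2\leq\liminf_n\, g(w^{(n)}_l)(x_l-a^{(n)}_{jl})^2 .
\]
Indeed, equality holds if $a^{(n)}_{jl}$ has a finite limit. If it does not, then either $g(w_l)=0$ and the left side is zero, or $g(w_l)>0$ and the right side is infinite.

Such lower bounds on a $\liminf$ are preserved by the finite sum over $l$ and the finite minimum over $j$, and, by Fatou's lemma, by integration against $P$. Since $\mathbf{1}'\W_n\to\mathbf{1}'\W$, Step \ref{two} gives
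\[
\Phi(\W,B,P)\leq\liminf_n\Phi(\W_n,A_n,P)=m_k(P).
\]
By uniqueness, $\W=\bar\W$ and $B=\bar A$. In particular no $b_{jl}$ equals $t$, so all the limits were finite, and
\[
H(A_n,\bar A)\leq\max_j\|a^{(n)}_j-b_j\|\to0 .
\]
\end{claimproof}

By Step \ref{three} the whole sequence converges to $(\bar\W,\bar A)$, and by Step \ref{two} the optimal values converge.
\end{proof}

\begin{rem}
Theorem V.4 of \cite{cd} has the same conclusions and the same moment condition. It assumes uniqueness for each of $1,\dots,k$ clusters, takes $\lambda$ below a threshold depending on $P$, and takes $\alpha$ from \cite[Theorem V.1]{cd}. The last condition may be read as $\alpha=\alpha^*$, or as allowing any functional with $\mathbf{1}'\W_n\leq1$ and $\alpha(P_n)\to\alpha(P)$ almost surely. Theorem \ref{main} covers both readings, as well as constant $\alpha$. The proof is unchanged if the weights are required to be nonnegative.
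\end{rem}

\begin{rem}
Sample minimizers, whose existence is implicit in \cite{cd}, exist as soon as all $v_l(P_n)>0$, and hence almost surely for large $n$. To see this, fix one of the finitely many partitions of the sample into at most $k$ groups. The group means are optimal centroids for this partition, whatever the weights. What remains is $\sum_l[d_l\,g(w_l)-\alpha(P_n)w_l]$ with constants $d_l\geq v_l(P_n)>0$. This function is continuous and tends to infinity with $\|\W\|$, so it has a minimum.
\end{rem}

\begin{rem}
\label{sparse}
As in Section \ref{example}, uniqueness of $\bar A$ forces all population weights to be nonzero, both here and in \cite{cd}. The same proof handles discarded features. In place of uniqueness, assume that $\alpha(P)>0$ and that there is a minimizer $(\bar\W,\bar A)$ such that every minimizer $(\W,A)$ has $\W=\bar\W$ and $\pi(A)=\pi(\bar A)$. Here $\pi$ is the projection onto the coordinates $l$ with $\bar w_l\neq0$. Steps \ref{one} and \ref{two} still hold, because they used uniqueness only to get $\alpha(P)>0$. Step \ref{three} gives $\W=\bar\W$ and $\pi(B)=\pi(\bar A)$, so $t$ occurs in no retained coordinate. Thus Theorem \ref{main} holds with $\pi(A_n)\to\pi(\bar A)$ in place of $A_n\to\bar A$.
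\end{rem}

\subsection{Uniform SLLN for the Weighted Risk}
\label{sec slln}
\begin{thm}
\label{slln}
Let $\int\|x\|^2P(dx)<\infty$ and $v>0$. Then, almost surely, there are $\epsilon_n\to0$ such that \eqref{ratio} holds for all large $n$ and all $(\W,A)\in\R^p\times\R^p_k$.
\end{thm}
\begin{proof}
For $\W=0$ both sides of \eqref{ratio} vanish. Otherwise put $c=\max_lg(w_l)>0$ and
\[
f(x)=\min_{a\in A}\Big(\sum_{l=1}^p\frac{g(w_l)}{c}(x_l-a_l)^2\Big)^{1/2}.
\]
This is the distance from $x$ to $A$ in a seminorm bounded by $\|\cdot\|$, so $f$ is $1$-Lipschitz. Also $R(\W,A,Q)=c\|f\|_Q^2$, and $\|f\|_P\geq\sqrt v$ by \eqref{lower}. It suffices to show that, almost surely, $\|f\|_{P_n}/\|f\|_P\to1$ uniformly over these $f$.

Fix $\delta\in(0,1)$. Simple functions are dense in $L^2(P)$, so there is a Borel map $q:\R^p\to\R^p$ with finitely many values whose rounding error $\rho(x)=\|x-q(x)\|$ has $\|\rho\|_P<\delta$. Apply the scalar SLLN to $\rho^2$ and to the indicators of the finitely many cells $C=\{q=y\}$. Almost surely, for all large $n$ and every cell $C$,
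\begin{equation}
\label{cells}
\|\rho\|_{P_n}<\delta,\qquad|P_n(C)-P(C)|\leq\delta P(C).
\end{equation}
(A cell of probability zero almost surely contains no observation.) These conditions do not involve $f$.

Suppose that \eqref{cells} holds. Since $f\circ q$ is constant on each cell, $\|f\circ q\|_{P_n}^2$ lies between $(1-\delta)\|f\circ q\|_P^2$ and $(1+\delta)\|f\circ q\|_P^2$. Hence
\[
\big|\|f\circ q\|_{P_n}-\|f\circ q\|_P\big|\leq\delta\|f\circ q\|_P .
\]
Since $|f-f\circ q|\leq\rho$, the triangle inequality shows that replacing $f\circ q$ by $f$ changes each of the two norms by at most $\delta$. Therefore
\begin{align*}
\big|\|f\|_{P_n}-\|f\|_P\big|&\leq2\delta+\delta(\|f\|_P+\delta)\\
&\leq\delta\big(1+3/\sqrt v\big)\|f\|_P .
\end{align*}
Letting $\delta$ run through $1/2,1/3,\dots$ completes the proof.
\end{proof}

\section{Conclusion and Future Works}
The strong consistency of $LW$-$k$-means follows from one rounding estimate and one application of Fatou's lemma. The proof works for every $\lambda\geq0$, and by Remark \ref{sparse} it extends to population optima that discard features. It uses only that $g$ is continuous, that $g(0)=0$, and that $g(t)\geq|t|^\beta$ with $\beta>1$, so it applies to other penalties with these properties.

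Like the original theorem, ours concerns global minimizers in a fixed dimension. The rounding argument as given provides no rate. Treating a dimension that grows with $n$, or the local optima returned by the iterative algorithm, would need further ideas.

\end{document}
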